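# A Short Proof of the Alignment Rates of Spherical $K$-means via One Test Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the initialization bias of spherical $K$-means started from $K$ independent uniform templates on $\mathbb S^{d-1}$. Balanov and Bendory showed that, in fixed dimension, one population update has worst-case squared displacement $O_{\mathbb P}((\log K/K)^{2/(d-1)})$ and expected average squared displacement $O(K^{-2/(d-1)})$. Their first rate relies on a covering-radius theorem, and their second on a decomposition into geodesic sectors. We obtain each rate by drawing one extra uniform point and evaluating one probability in two ways. The proofs are self-contained and use no nets, packing estimates, sectors, or union bounds. They give explicit bounds for all $d,K\ge2$.

*Index Terms:* Spherical $K$-means, initialization bias, Voronoi cells, random covering.

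## 1. Introduction

An iterative estimator can return something close to its initial guess even when the data offer no support for that guess. This algorithmic form of confirmation bias matters in low-signal applications such as cryo-electron microscopy, where a reference template may reappear in the reconstruction. It was analyzed for Gaussian mixtures in [1], and for directional data by Balanov and Bendory [2].

**Spherical $K$-means.** The main theorem of [2] concerns $K$ uniformly random templates and uniformly distributed observations. It states that the largest squared distance traveled by a template in one population step is $O_{\mathbb P}((\log K/K)^{2/(d-1)})$ [2, Theorem 4.2]. A companion result removes the logarithm for the average over templates [2, Proposition 4.1].

**Existing proofs.** In [2], the theorem is reduced to the covering-radius estimate of Reznikov and Saff [3]. The proof of that estimate [3, Section 5.2] constructs a maximal separated set, bounds its size by packing, moves an empty ball to one of its points, and takes a union bound. Recent elementary treatments also discretize, with a net on the sphere [4, Proposition 1.10] or a grid on the torus [5, Lemma 3.1]. The average rate needs a second construction, which fills the appendix of [2]. Following Penrose [6], it covers the tangent directions by sectors and uses spherical trigonometry to show that an occupied sector confines the Voronoi cell. A Euclidean version appears in [7, Section 5.4].

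**The test observation.** Both constructions can be replaced by a single uniform point $Y$. Let $a(r)$ be the normalized area of a cap of radius $r$. The probability that $Y$ is at distance at least $r$ from all templates is exactly $(1-a(r))^K$. If some template moves by $2r$ or more, its new position is at distance at least $2r$ from all initial templates, because it stays in its own Voronoi cell. The point $Y$ lands within $r$ of that position with probability $a(r)$, and it is then at distance at least $r$ from all templates. Hence

$$
a(r)\,\mathbb P(\text{some template moves by at least }2r)\le(1-a(r))^K .
$$

Taking $a(r)=\log K/K$ gives the main theorem. Asking also that $Y$ be close to a specified template gives the average rate.

The ingredients are classical. The expected area of an uncovered set is given by Robbins' formula [8]. Comparing that area with the size of a small body inside the uncovered set goes back to Rogers' covering argument [9], the closest ancestor of our proof. Extra sample points are used in [7] to compute moments of the measure of a cell. Our contribution is to show that these devices give both alignment rates with no discretization.

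**Main results and organization.** Section 2 fixes the notation, and Section 3 proves two elementary facts. Section 4 proves the two rates, numbered as in [2]: the typical-cell rate in Proposition 4.1 and the main, worst-cell rate in Theorem 4.2. Neither proof depends on the other. Section 5 draws consequences for multiple iterations, nonuniform data, and growing dimension.

## 2. Problem formulation

This section specifies the update and the notation used in the proofs.

### 2.1. The population update

Throughout, $d\ge2$ and $K\ge2$. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$, and let $d_S(x,y)\triangleq\arccos\langle x,y\rangle$ be the geodesic distance. The templates $\mu_0,\dots,\mu_{K-1}$ are independent with law $\sigma$, so they are almost surely distinct. The points having $\mu_\ell$ as a nearest template form its Voronoi cell,

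$$
\mathcal V_\ell\triangleq\{v\in\mathbb S^{d-1}:\ \langle v,\mu_\ell-\mu_k\rangle\ge0\ \text{ for all }k\}. \tag{2.1}
$$

For uniform observations, one population step of spherical $K$-means replaces $\mu_\ell$ by

$$
\mu_\ell^\star\triangleq\frac{m_\ell}{\|m_\ell\|_2},\qquad m_\ell\triangleq\int_{\mathcal V_\ell}v\,d\sigma(v). \tag{2.2}
$$

### 2.2. Notation convention

We write $\mathcal B(y,r)\triangleq\{x\in\mathbb S^{d-1}:d_S(x,y)<r\}$ for an open cap. Its area $a(r)\triangleq\sigma(\mathcal B(y,r))$ does not depend on $y$, and equals $1$ for $r\ge\pi$. The *test observation* $Y$ has law $\sigma$ and is independent of the templates.

## 3. Fundamental properties

We need one fact about the update and one about caps. Both are known, and we prove them in full.

### 3.1. The update stays in its cell

The first fact is [2, Lemma 3.3]. The same averaging argument also shows that (2.2) is well defined.

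**Lemma 3.1** (Cell membership). *For distinct templates, $m_\ell\ne0$ and $\mu_\ell^\star\in\mathcal V_\ell$ for every $\ell$.*

*Proof.* For $k\ne\ell$, the function $v\mapsto\langle v,\mu_\ell-\mu_k\rangle$ is nonnegative on $\mathcal V_\ell$, and positive on a small cap about $\mu_\ell$ contained in $\mathcal V_\ell$. Integrating gives $\langle m_\ell,\mu_\ell-\mu_k\rangle>0$, which implies both claims. $\square$

### 3.2. Areas of caps

The second fact is the standard volume comparison on the sphere; see, for example, [4, Lemma 2.3].

**Lemma 3.2** (Cap areas). *For $0<\lambda\le1$ and $r>0$, we have $a(\lambda r)\ge\lambda^{d-1}a(r)$. In particular, for $0<r\le\pi$,*

$$
a(r)\ge(r/\pi)^{d-1}\qquad\text{and}\qquad a(3r)\le3^{d-1}a(r). \tag{3.1}
$$

*Proof.* Since $a$ is nondecreasing and constant beyond $\pi$, we may assume $r\le\pi$. In this range $a(r)=c_d\int_0^r\sin^{d-2}t\,dt$ for a constant $c_d>0$. Concavity of the sine on $[0,\pi]$ gives $\sin(\lambda t)\ge\lambda\sin t$, so

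$$
a(\lambda r)=c_d\,\lambda\int_0^r\sin^{d-2}(\lambda t)\,dt\ge\lambda^{d-1}a(r).\qquad\square
$$

## 4. Alignment rates for a growing number of templates

Each proof below considers one event involving $Y$. Conditioning on $Y$ gives its probability exactly, and conditioning on the templates gives a lower bound. We begin with a single cell, for which we also recover the tail estimate of [2, Proposition A.1].

**Proposition 4.1** (Typical-cell alignment). *The radius $R_0\triangleq\max_{v\in\mathcal V_0}d_S(v,\mu_0)$ satisfies, for all $t>0$,*

$$
\mathbb P(R_0\ge t)\le3^{d-1}\exp\!\big(-K(t/2\pi)^{d-1}\big). \tag{4.1}
$$

*Consequently, with $C_d\triangleq4\pi^2\,3^{d-1}\,\Gamma\big(1+\frac2{d-1}\big)$,*

$$
\mathbb E\left[\frac1K\sum_{\ell=0}^{K-1}d_S^2(\mu_\ell^\star,\mu_\ell)\right]\le C_d\,K^{-\frac2{d-1}}. \tag{4.2}
$$

*Proof.* Since $R_0\le\pi$, we may assume $t\le\pi$. Put $r=t/2$, and let $G$ be the event that $d_S(Y,\mu_k)\ge r$ for all $k$ and $d_S(Y,\mu_0)<3r$. Conditioning on $Y$ and using $a(3r)\le1$,

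$$
\mathbb P(G)=\big(a(3r)-a(r)\big)\big(1-a(r)\big)^{K-1}\le a(3r)\big(1-a(r)\big)^K. \tag{4.3}
$$

Now fix templates for which some $v\in\mathcal V_0$ has $d_S(v,\mu_0)\ge2r$. Let $y$ be the point at distance $2r$ from $\mu_0$ on a shortest arc from $\mu_0$ to $v$. For every $k$,

$$
d_S(y,\mu_k)\ge d_S(v,\mu_k)-d_S(v,y)\ge d_S(v,\mu_0)-d_S(v,y)=2r .
$$

By the triangle inequality, $G$ occurs whenever $Y\in\mathcal B(y,r)$. Averaging over the templates gives $\mathbb P(G)\ge a(r)\,\mathbb P(R_0\ge2r)$. Together with (4.3), (3.1), and $1-x\le e^{-x}$, this proves (4.1).

By exchangeability and Lemma 3.1, the left side of (4.2) is at most

$$
\mathbb E[R_0^2]\le3^{d-1}\int_0^\infty2t\,e^{-K(t/2\pi)^{d-1}}\,dt=C_d\,K^{-\frac2{d-1}}.\qquad\square
$$

For the main theorem, $Y$ need not be tied to a particular template, and the argument is shorter.

**Theorem 4.2** (Worst-cell alignment). *For all $d,K\ge2$ and $c\ge1$,*

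$$
\mathbb P\left(\max_{0\le\ell\le K-1}d_S^2(\mu_\ell^\star,\mu_\ell)\ge4\pi^2\Big(\frac{c\log K}{K}\Big)^{\frac2{d-1}}\right)\le\frac{K^{1-c}}{c\log K}. \tag{4.4}
$$

*In particular, for fixed $d$ and $K\to\infty$,*

$$
\max_{0\le\ell\le K-1}d_S^2(\mu_\ell^\star,\mu_\ell)=O_{\mathbb P}\left(\Big(\frac{\log K}{K}\Big)^{\frac2{d-1}}\right). \tag{4.5}
$$

*Proof.* Put $r=\pi(c\log K/K)^{1/(d-1)}$. The event $E$ in (4.4) says that $d_S(\mu_\ell^\star,\mu_\ell)\ge2r$ for some $\ell$. We may assume $r\le\pi$, since otherwise $E$ is empty.

Fix templates in $E$ and such an $\ell$. By Lemma 3.1, $\mu_\ell$ is a nearest template to $\mu_\ell^\star$, so every template is at distance at least $2r$ from $\mu_\ell^\star$. Thus, if $Y\in\mathcal B(\mu_\ell^\star,r)$, every template is at distance at least $r$ from $Y$. Averaging over the templates gives

$$
a(r)\,\mathbb P(E)\le\mathbb P\big(d_S(Y,\mu_k)\ge r\text{ for all }k\big)=\big(1-a(r)\big)^K\le e^{-Ka(r)},
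$$

where the equality follows by conditioning on $Y$. Since $a(r)\ge c\log K/K$ by (3.1), this proves (4.4). Taking $c=1$ gives (4.5). $\square$

The two proofs show where the logarithm comes from. The probability $(1-a(r))^K$ is multiplied by $1/a(r)$ when the empty cap may lie anywhere on the sphere. It is multiplied only by the bounded ratio $a(3r)/a(r)$ when the cap must lie next to a given template.

## 5. Consequences and extensions

We record three by-products of the argument, followed by some questions that it leaves open.

### 5.1. Multiple iterations

In [2, Section 5.1], alignment after a fixed number $T$ of steps is obtained under the assumption that the later steps are also small. This assumption holds automatically. Let $\mu_\ell^{(j)}$ be the templates after $j$ population steps. They remain distinct by the strict inequality in the proof of Lemma 3.1. Define their covering radius

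$$
\rho_j\triangleq\max_{v\in\mathbb S^{d-1}}\min_k d_S(v,\mu_k^{(j)}).
$$

By Lemma 3.1, the next step moves each template by at most $\rho_j$. Hence $\rho_{j+1}\le2\rho_j$, and

$$
\max_\ell d_S(\mu_\ell^{(T)},\mu_\ell^{(0)})\le(2^T-1)\rho_0. \tag{5.1}
$$

The proof of Theorem 4.2 uses only the existence of a point at distance at least $2r$ from all templates. Therefore (4.4) also holds with $\rho_0^2$ in place of the maximum. By (5.1), the rate (4.5) persists for every fixed $T$.

### 5.2. Nonzero concentration and finite samples

The law of the data enters only through Lemma 3.1, since $Y$ is an auxiliary point. The inequalities (2.1) survive integration against any finite positive measure on $\mathcal V_\ell$. Thus (4.2) and (4.4) hold for every data distribution, including von Mises–Fisher mixtures of any concentration and empirical distributions of finite samples. Here a template is left in place if the sum or integral of its assigned observations is zero.

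The separate $O(\kappa)$ stability statement [2, Proposition 5.1] already has a short proof, which we recall. A von Mises–Fisher mixture with concentrations at most $\kappa$ has density between $e^{-2\kappa}$ and $e^{2\kappa}$ with respect to $\sigma$. It therefore changes $m_\ell$ by at most $e^{2\kappa}-1$ in norm. Normalization is smooth near $m_\ell\ne0$, so for fixed templates the update changes by $O(\kappa)$ as $\kappa\to0$.

### 5.3. Dependence on the dimension

The constant in (4.2) can be made independent of $d$. Write $q=d-1$. Every probability $p$ satisfies $p\le p^{1/q}$, so (4.1) implies

$$
\mathbb P(R_0\ge t)\le3\exp\!\big(-(K/q)(t/2\pi)^q\big).
$$

Integrating as before,

$$
\mathbb E[R_0^2]\le12\pi^2\,\Gamma(1+2/q)\,q^{2/q}\,K^{-2/q}\le36\pi^2K^{-\frac2{d-1}}. \tag{5.2}
$$

For the last step, $\Gamma(1+2/q)\,q^{2/q}$ equals $2$ when $q=1$. For $q\ge2$, we have $\Gamma(1+2/q)\le1$ and $q^{2/q}\le e^{2/e}<3$.

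### 5.4. Future work

Like the rates in [2], our results are upper bounds, and we have not optimized the constants. The sharp constant for the covering radius is known [3], but the constant for the displacement would require information about the position of the centroid within its cell. It would also be useful to replace the factor $2^T$ in (5.1) by a polynomial in $T$. Finally, soft assignments need a substitute for Lemma 3.1, because their updates average over the whole sphere.
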